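\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathfrak R}
\newcommand{\CV}{\widehat L_{\mathrm{CV}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{\mathrm{Bin}}

\title[Cross-Validation Beyond Exact ERM]{Minimax Limits of Cross-Validation Beyond Exact ERM:\\ Slack, Randomness, and Noise Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

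\begin{document}

\begin{abstract}
Nachum, Urbanke and Weinberger proved that $k$-fold cross-validation (CV) on $n$ examples has worst-case mean-squared error $\Omega(\sqrt k/n)$ for every exact empirical risk minimizer (ERM). We extend this bound beyond exact ERM and show that the extension is sharp.

Call a permutation-invariant algorithm a $\tau$-ERM if it makes at most $\tau$ more training mistakes than the best hypothesis in its class. For every finite class of at least two classifiers, every $k\ge2$ dividing $n$, and every $0\le\tau\le n/8$, we prove:

1. The smallest worst-case error of CV over randomized $\tau$-ERMs is
\[
\Theta\Big(\frac1n+\min\Big\{\frac{\sqrt k}{n},\frac1{\tau\sqrt n}\Big\}\Big).
\]

2. Over deterministic $\tau$-ERMs it is
\[
\Theta\Big(\frac1n+\min\Big\{\frac{\sqrt k}{n},\frac1{\tau\sqrt n}\Big\}+\frac{k^{3/2}}{n^2}\Big).
\]

The lower bounds have absolute constants and also hold for infinite classes. The term $k^{3/2}/n^2$ needs no ERM assumption: it applies to every deterministic permutation-invariant algorithm that can learn a biased coin. For such algorithms, the accuracy $O(1/n)$ of a fresh validation set is attainable if and only if $k=O(n^{2/3})$.
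\end{abstract}

\maketitle

\section{Introduction}

Cross-validation tests on each of the $n$ available examples once, so one may hope that it estimates the risk as well as $n$ fresh examples would. Nachum, Urbanke and Weinberger \cite{NUW25,NUW26} showed that this fails for empirical risk minimization. Whatever the class, dependence between the folds inflates the worst-case mean-squared error (MSE) by a factor of order at least $\sqrt k$.

Their argument uses exact minimization, which forces the algorithm to take a majority vote when all examples share one input. Algorithms that are regularized, stopped early or randomized are under no such constraint. In this paper we determine how much of the penalty remains when exact minimization is relaxed or dropped.

\subsection{Setup and Notation}

We consider binary classification with the $0$--$1$ loss. A sample $S^n$ consists of $n$ independent draws from a distribution $\D$ on $\mathcal X\times\{0,1\}$, and $L(h)=\PP_{\D}(h(x)\ne y)$ is the risk of $h$. As in \cite{NUW25}, all algorithms are permutation-invariant. A randomized algorithm uses fresh randomness in each run. A class $\HH\subseteq\{0,1\}^{\mathcal X}$ is \emph{nontrivial} if $|\HH|\ge2$.

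Let $k\ge2$ divide $n$, and write
\[
m=n/k,\qquad N=n-m\ge n/2.
\]
The sample is cut into folds $S_1,\dots,S_k$ of size $m$. Let $\widehat L_i$ be the error rate on $S_i$ of the hypothesis $\A(S_{-i})$ trained on the other $N$ examples. We study
\[
\CV=\frac1k\sum_{i=1}^k\widehat L_i,\qquad
\RR_k(\A)=\sup_{\D}\E\Big[\big(\CV-L(\A(S^n))\big)^2\Big].
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants. These are absolute in the lower bounds and depend only on $|\HH|$ in the upper bounds. We set $1/0=\infty$.

\subsection{Background and Motivation}

In this notation, the minimax bound of \cite[Section 4.2]{NUW25} reads
\begin{equation}\label{eq:old}
\RR_k(\A)\gtrsim\sqrt k/n\qquad\text{for every exact ERM $\A$ over a nontrivial class.}
\end{equation}
It says nothing about an algorithm that may make one unnecessary training mistake. Yet even $\sqrt n$ such mistakes are compatible with the usual excess risk $O(n^{-1/2})$.

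\begin{question}\label{q1}
How much optimization slack does \eqref{eq:old} tolerate, and what is the correct rate beyond that point?
\end{question}

Some assumption is needed, since a constant algorithm has $\RR_k\le1/(4n)$. It might be enough, however, to assume that the algorithm learns something.

\begin{question}\label{q2}
Is there a penalty for many folds that every deterministic learner must pay?
\end{question}

The conclusion of \cite{NUW25} asks which properties of algorithms and distributions permit the rate $1/n$. We consider the version with no restriction on the distribution.

\begin{question}\label{q3}
For which $k$ can an algorithm with excess risk $O(n^{-1/2})$ have $\RR_k=O(1/n)$?
\end{question}

\subsection{Our Contributions}\mbox{}

\smallskip\noindent\textbf{Question \ref{q1}.}
The bound \eqref{eq:old} holds for all algorithms with slack $\tau=O(\sqrt{n/k})$. For larger slack it becomes $1/n+1/(\tau\sqrt n)$. For every finite class and every $\tau$, one randomized algorithm matches these bounds for all $k$. The case $\tau=0$ gives a short proof of \eqref{eq:old} under arbitrary tie-breaking.

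\smallskip\noindent\textbf{Question \ref{q2}.}
Yes. Every deterministic algorithm that beats guessing on a biased coin has $\RR_k\gtrsim k^{3/2}/n^2$, and this is sharp. For leave-one-out, or any bounded fold size, this is the full bound \eqref{eq:old} with the ERM assumption removed.

\smallskip\noindent\textbf{Question \ref{q3}.}
Over a finite nontrivial class, randomized algorithms can do so for every $k$, and deterministic algorithms exactly when $k=O(n^{2/3})$. At $k=n^{2/3}$, our deterministic algorithm has a worst-case MSE smaller than that of every exact ERM by a factor of order at least $n^{1/3}$.

\section{Preliminaries on Slack and Responsiveness}

\begin{definition}[Approximate ERM]
An algorithm is a \emph{$\tau$-ERM over $\HH$} if, on every sample of size at most $n$, it outputs a member of $\HH$ whose number of mistakes exceeds the minimum over $\HH$ by at most $\tau$.
\end{definition}

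Fix $x_0\in\mathcal X$. Let $\D_p$ be the distribution whose input is $x_0$ and whose label is Bernoulli$(p)$. The \emph{profile} of $\A$ at $x_0$ is the function $F:\{0,\dots,N\}\to[0,1]$ for which $F(j)$ is the probability of predicting $1$ at $x_0$ after training on $N$ copies of $x_0$, of which $j$ are labeled $1$. If $\A$ is a $\tau$-ERM and two hypotheses disagree at $x_0$, then
\begin{equation}\label{eq:profile}
F(j)=0\ \text{ for }j<\tfrac{N-\tau}2,\qquad F(j)=1\ \text{ for }j>\tfrac{N+\tau}2 .
\end{equation}

\begin{definition}[Responsiveness]
A deterministic algorithm is \emph{responsive} if its profile at some $x_0$ satisfies $F(j-2)\ne F(j)$ for some $j$ with $N/4\le j-2<j\le3N/4$.
\end{definition}

This only excludes algorithms that use nothing but the parity of a moderately balanced label count. Parity has to be excluded. When $m=2$, the CV estimate of the algorithm that predicts the parity of the labels equals its training error, and so has MSE at most $1/(4n)$.

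\begin{lemma}[Learners Are Responsive]\label{lem:resp}
Let $\A$ be deterministic.
\begin{enumerate}
\item If $\A$ is a $\tau$-ERM over a nontrivial class, $\tau\le n/8$ and $N\ge32$, then $\A$ is responsive.
\item If $\A$ is not responsive, then its expected risk on $N$ examples, averaged over $\D_{1/3}$ and $\D_{2/3}$, is within $O(e^{-cN})$ of $1/2$, for an absolute $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1) we have $\tau\le N/4$. By \eqref{eq:profile}, $F=0$ on $[N/4,3N/8)$ and $F=1$ on $(5N/8,3N/4]$. Each interval contains integers of both parities.

In (2), the average is $\frac12-\frac16(\E F(J_{2/3})-\E F(J_{1/3}))$ with $J_p\sim\Bin(N,p)$. Up to exponentially small errors, both variables lie in $[N/4,3N/4]$ and have uniform parity. On that interval $F$ depends only on the parity.
\end{proof}

\section{Prior Work}

The closest works are \cite{NUW25} and its sequel \cite{NUW26}. They compute the fold covariance of the majority algorithm and deduce \eqref{eq:old}. We take from them the use of distributions supported on one input. Young \cite{You26} extends their analysis to block-dependent data, studies the worst-case constants of majority, and obtains a $1/n$ floor for majority by a two-point argument, as we do for general algorithms. In all three papers the factor $\sqrt k$ is established for exact minimizers.

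Classical upper bounds compare CV with a hold-out set \cite{BKL99} or rely on stability \cite{KR99,BE02,KLVV13}. The product form of the fold covariance in our Lemma~\ref{lem:reduce} goes back to \cite{KLVV13}, and is used for particular algorithms in \cite{NUW25}. Pintelas \cite{Pin27} analyzes this covariance through the Hoeffding decomposition, whose orthogonality also underlies our Lemma~\ref{lem:bessel}.

It is well known that randomization and averaging can stabilize a discontinuous rule or its error estimate \cite{ET97,EEP05,SBW23}. Our randomized algorithm is an instance of that idea. What we add is the optimal trade-off with the slack.

Our deterministic algorithm borrows \emph{noise shaping} from sigma-delta quantization \cite{DD03}: one rounds a real sequence so that the error is a high-order difference. G\"unt\"urk and Li \cite{GL21} apply this principle to binomial averages. The usual high-order one-bit schemes assume that the input stays away from the two output levels, and accuracy must deteriorate near those levels \cite{KW12}. A learner's profile has to travel all the way from $0$ to $1$, so we prove a rounding lemma suited to that situation. To our knowledge, the rate $k^{3/2}/n^2$ and the use of noise shaping to control CV error are new.

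\section{Results}

\subsection{The Minimax Rates}

Write
\[
\Psi(n,k,\tau)=\frac1n+\min\Big\{\frac{\sqrt k}n,\frac1{\tau\sqrt n}\Big\}
\asymp\frac1n+\frac1{(\tau+\sqrt m)\sqrt n}.
\]

\begin{theorem}[Minimax Rates of CV]\label{thm:main}
Let $\HH$ be finite and nontrivial, let $k\ge2$ divide $n$, and let $0\le\tau\le n/8$. With infima over $\tau$-ERMs over $\HH$,
\[
\inf_{\A\ \mathrm{randomized}}\RR_k(\A)\asymp\Psi(n,k,\tau),\qquad
\inf_{\A\ \mathrm{deterministic}}\RR_k(\A)\asymp\Psi(n,k,\tau)+\frac{k^{3/2}}{n^2}.
\]
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:lower}, \ref{thm:rand} and \ref{thm:det} below with Lemma~\ref{lem:resp}. If $N<32$, then $k^{3/2}/n^2\lesssim1/n$ and responsiveness is not needed.
\end{proof}

Here is an informal explanation of the terms. Removing a fold blurs the profile over a window of width $\sqrt m$. Under $\D_{1/2}$, the MSE beyond $1/n$ is roughly $n^{-1/2}$ times the sum of the squared increments of the blurred profile.
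\begin{itemize}
\item For a step, as in majority, the sum is of order $m^{-1/2}$. This gives $\sqrt k/n$.
\item For a linear ramp of length $\tau\ge\sqrt m$, it is of order $1/\tau$. This gives $1/(\tau\sqrt n)$.
\item For an isolated one among zeros, it is of order $m^{-3/2}$. This gives $k^{3/2}/n^2$.
\end{itemize}
A deterministic profile can imitate a ramp by a pattern of increasing density, but the pattern must contain a first one. We show that the cost of that first one cannot be cancelled, and that rounding the entire ramp need cost only a constant times as much.

\subsection{Lower Bounds Beyond Exact ERM}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $k\ge2$ divide $n$. The following hold with absolute constants.

\smallskip\noindent\textbf{(A)} Every algorithm has $\RR_k(\A)\gtrsim1/n$.

\smallskip\noindent\textbf{(B)} Every $\tau$-ERM over a nontrivial class, finite or infinite, has $\RR_k(\A)\gtrsim\Psi(n,k,\tau)$.

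\smallskip\noindent\textbf{(C)} Every responsive deterministic algorithm has $\RR_k(\A)\gtrsim k^{3/2}/n^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For (C), the distribution $\D_{1/2}$ no longer suffices, because the algorithm may change its prediction anywhere. Under other distributions the target $L(\A(S^n))$ is random and might track the fluctuations of CV. We therefore show that CV stays away from both possible values of the target.

\subsection{Algorithms Attaining the Lower Bounds}

\begin{theorem}[Randomized Ramp]\label{thm:rand}
For every finite $\HH$ and $\tau\ge0$, there is a randomized $\tau$-ERM with $\RR_k(\A)\lesssim\Psi(n,k,\tau)$ for all $n$ and all $k\ge2$ dividing $n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rand}.
\end{proof}

For $\tau\ge1$, this algorithm picks $h$ with probability proportional to $(1-g_h/\min\{\tau,\sqrt N\})_+$, where $N$ is the size of its sample and $g_h$ is the number of excess mistakes of $h$.

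\begin{theorem}[Noise-Shaped Ramp]\label{thm:det}
For every finite $\HH$, every $\tau\ge0$ and every $k\ge2$ dividing $n$, there is a deterministic $\tau$-ERM with
\[
\RR_k(\A)\lesssim\Psi(n,k,\tau)+k^{3/2}/n^2 .
\]
\end{theorem}

Below the threshold $n^{2/3}$, the algorithm need not know the number of folds.

\begin{corollary}[The Threshold $n^{2/3}$]\label{cor:threshold}
For every finite $\HH$, there is one deterministic algorithm with expected excess risk $O(n^{-1/2})$ over $\HH$ and with $\RR_k(\A)=O(1/n)$ for all $n$ and all divisors $2\le k\le n^{2/3}$. Conversely, if $k/n^{2/3}\to\infty$, then $n\RR_k(\A_n)\to\infty$ for every sequence of responsive deterministic algorithms $\A_n$.
\end{corollary}
\begin{proof}[Proof of Theorem~\ref{thm:det} and Corollary~\ref{cor:threshold}]
See Appendix~\ref{app:det}.
\end{proof}

\section{Conclusion}

The $\sqrt k/n$ barrier survives a slack of $\sqrt{n/k}$ mistakes and then decays inversely with the slack. Randomization removes it at no cost in the order of the worst-case excess risk. Deterministic permutation-invariant algorithms can do the same up to order $n^{2/3}$ folds, and no further.

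Our rates are sharp in $n$, $k$ and $\tau$. The constants in the upper bounds grow rapidly with $|\HH|$, and we make no claim that the deterministic algorithm is practical. We leave open the optimal dependence on the class, and whether the upper bounds extend to all classes of finite VC dimension.

\appendix

\section{Lower Bounds}\label{app:lower}

We work under $\D_p$ and let $Y$ be the number of ones among the $n$ labels. Every hypothesis has risk $p$ or $1-p$. We use a standard consequence of Stirling's formula: for $p\in[1/7,3/4]$, each integer in $[0,j]$ within $2\sqrt j$ of $jp$ has $\Bin(j,p)$-probability $\gtrsim j^{-1/2}$.

\subsection{Proof of Theorem~\ref{thm:lower}(A)}

Let $T=|\CV-\frac12|$ and $\epsilon=1/(4\sqrt n)$. Under $\D_p$,
\[
\big|T-|p-\tfrac12|\big|\le|\CV-L(\A(S^n))|.
\]
The Kullback--Leibler divergence of $\D_{1/2+\epsilon}^n$ from $\D_{1/2}^n$ is at most $4n\epsilon^2=1/4$. By Pinsker's inequality, the two laws of $T$ are within $1/2$ in total variation. Hence $\PP_{1/2}(T\ge\epsilon/2)$ or $\PP_{1/2+\epsilon}(T<\epsilon/2)$ is at least $1/4$, and $\RR_k(\A)\ge\epsilon^2/16$. \qed

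\subsection{Proof of Theorem~\ref{thm:lower}(B)}

Let $b=\tau+2\sqrt m$. By (A), it suffices to prove $\RR_k(\A)\gtrsim1/(b\sqrt n)$ when $b\le\sqrt n/2$. Take $p=1/2$, so that the target equals $1/2$.

Among $n-1$ labels of which $y$ are ones, choose $N$ uniformly without replacement. Let $J_y$ be the number of chosen ones and $f(y)=\E F(J_y)$. Conditioning on one test label gives, for $0<y<n$,
\begin{align*}
\E[\CV\mid Y=y]&=\tfrac yn\big(1-f(y-1)\big)+\big(1-\tfrac yn\big)f(y)\\
&=\tfrac12+\tfrac12\big(f(y)-f(y-1)\big)+\big(\tfrac yn-\tfrac12\big)\big(1-f(y)-f(y-1)\big).
\end{align*}
By Jensen's inequality and (A),
\begin{equation}\label{eq:energy}
\sum_{0<y<n}\PP(Y=y)\big(f(y)-f(y-1)\big)^2\le8\RR_k(\A)+\frac2n\lesssim\RR_k(\A).
\end{equation}

Only $m-1$ labels are left out, so $\mathrm{Var}(J_y)\le m/4$. If $y\le\frac{n-1}2-b$, then $\E J_y\le\frac{N-\tau}2-\sqrt m$. By \eqref{eq:profile} and Chebyshev's inequality, $f(y)\le1/4$. Symmetrically, $f(y)\ge3/4$ if $y\ge\frac{n-1}2+b$.

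Thus $f$ rises by at least $1/2$ in at most $3b$ steps. The squares of these increments sum to at least $1/(12b)$, and each has weight $\gtrsim n^{-1/2}$ in \eqref{eq:energy}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(C)}

Note that $k^{3/2}/n^2=m^{-3/2}n^{-1/2}$. By (A), we may assume $m^3\le\delta n$, where $\delta>0$ is a small absolute constant chosen last. In particular, $n$ is large and $m/n$ is small. Let $F$ be a profile witnessing responsiveness.

\smallskip\noindent\textbf{Step 1: Reduction to a convolution.}
Define
\[
K_p(w)=\binom mwp^w(1-p)^{m-w}\Big(1-\frac{2w}m\Big)\quad(0\le w\le m),
\]
and $K_p(w)=0$ otherwise. Put
\[
\mu_p(y)=\sum_{w=0}^mK_p(w)F(y-w),\qquad d_p(y)=\mathrm{dist}\big(\mu_p(y),\{0,1-2p\}\big).
\]
Since $\sum_wK_p(w)=1-2p$, replacing $F$ by $1-F$ does not change $d_p$.

Let $p\in[1/7,3/4]$ and $|y-np|\le2m$. If $W$ counts the ones in the first fold, then
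\[
\E[\CV\mid Y=y]=\frac yn+\E\Big[F(y-W)\Big(1-\frac{2W}m\Big)\Bigm|Y=y\Big]=p+\mu_p(y)+O(m^2/n).
\]
Indeed, the hypergeometric law of $W$ is within $m^2/n$ of $\Bin(m,y/n)$ in total variation, and that law is within $2m^2/n$ of $\Bin(m,p)$. As $\A$ is deterministic and permutation-invariant, $L(\A(S^n))-p$ is a function of $Y$ with values in $\{0,1-2p\}$. Jensen's inequality gives
\[
\RR_k(\A)\gtrsim n^{-1/2}\sum_{|y-np|\le2m}\big(d_p(y)-O(\delta/m)\big)_+^2 .
\]
It therefore suffices to find $p\in[1/7,3/4]$ such that, in this range of $y$,
\begin{equation}\label{eq:goal}
d_p(y)\gtrsim m^{-1/2}\text{ for one }y,\quad\text{or}\quad d_p(y)\gtrsim m^{-1}\text{ for at least }\sqrt m/2\text{ values of }y,
\end{equation}
with constants independent of $\delta$. Call $j$ a \emph{change point} if $F(j)\ne F(j-1)$. Let $m_0$ be a large absolute constant.

\smallskip\noindent\textbf{Step 2: Folds of size $m\ge m_0$.}
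Exchanging the two labels preserves $\RR_k$ and responsiveness, and maps a change point $j$ to $N+1-j$. So we may assume there is a change point in $[N/4,n/2]$. Let $j$ be the least change point with $j\ge n/7$, and let $p=j/n\in[1/7,1/2]$.

Suppose first that $p<1/6$, and let $y=j+\lfloor mp\rfloor$. Then $F(y-w)$ takes both values on $w\in\{\lfloor mp\rfloor,\lfloor mp\rfloor+1\}$, where $K_p(w)\gtrsim m^{-1/2}$. By Hoeffding's inequality, the negative part of $K_p$ has mass at most $e^{-2m/9}$. Hence both $\mu_p(y)$ and $1-2p-\mu_p(y)$ are $\gtrsim m^{-1/2}$, which gives \eqref{eq:goal}.

Now suppose that $p\ge1/6$. By minimality of $j$, we may assume that $F=0$ on $\{j-m,\dots,j-1\}$ and $F(j)=1$. For $0\le w\le mp-\sqrt m$,
\[
\frac{K_p(w+1)}{K_p(w)}=\Big(1+\frac{mp-w-(1-p)}{(w+1)(1-p)}\Big)\Big(1-\frac2{m-2w}\Big)
\ge\Big(1+\frac3{\sqrt m}\Big)\Big(1-\frac1{\sqrt m}\Big)\ge1+\frac1{\sqrt m}.
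\]
Here we used $(w+1)(1-p)\le m/4$ and $m-2w\ge2\sqrt m$. For these $w$, every term of the following sum is nonnegative, so
\[
\mu_p(j+w+1)-\mu_p(j+w)=\sum_{i=0}^{w+1}F(j+i)\big(K_p(w+1-i)-K_p(w-i)\big)\ge\frac{K_p(w)}{\sqrt m}.
\]
On $mp-2\sqrt m\le w\le mp-\sqrt m$ we have $K_p(w)\gtrsim1/m$. We thus get at least $\sqrt m-1$ consecutive values of $\mu_p$ with increments at least $cm^{-3/2}$, for an absolute $c>0$. At most $\sqrt m/5+1$ of them lie within $c/(10m)$ of any given number. Discarding those near $0$ or $1-2p$ leaves at least $\sqrt m/2$, which gives \eqref{eq:goal}.

\smallskip\noindent\textbf{Step 3: Folds of size $m<m_0$.}
We need one $y$ with $d_p(y)\gtrsim1$. If $m\in\{1,2\}$, responsiveness gives $j\in[N/4,3N/4]$ with $F(j-m)\ne F(j)$, say $F(j)=1$. For $p=j/n$ we have $\mu_p(j)=(1-p)^m$ and $\mu_p(j)-(1-2p)=p^m$, as required.

Let $3\le m<m_0$. Fix a transcendental $p_0\in[1/7,1/6]$ and let $y_0=\lfloor np_0\rfloor$. Suppose that, for $y=y_0$ or $y=y_0+1$, the values $F(y-w)$ with $0\le w\le m$, $w\ne m/2$, are not all equal. The polynomials $p^w(1-p)^{m-w}$ are linearly independent. So $\mu_p(y)$ and $1-2p-\mu_p(y)$ are nonzero rational polynomials in $p$ from a fixed finite list, and $d_{p_0}(y)\gtrsim1$.

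Otherwise $F$ is constant on $\{y_0-m,\dots,y_0+1\}$, because the two sets of arguments both contain $y_0$ and together cover this interval. Say the constant is $0$. Let $j$ be the next change point. It exists and is at most $3N/4$, by responsiveness. For $p=j/n\in[1/7,3/4]$,
\[
\mu_p(j)=K_p(0),\qquad\mu_p(j+1)\in\{K_p(1),\,K_p(0)+K_p(1)\}.
\]
Both $K_p(0)=(1-p)^m$ and $K_p(1)=(m-2)p(1-p)^{m-1}$ are positive. For any real $p\in[1/7,3/4]$, the two displayed quantities can therefore both lie in $\{0,1-2p\}$ only if $K_p(0)=K_p(1)=1-2p$. This forces
\[
p=\frac1{m-1},\qquad\Big(\frac{m-2}{m-1}\Big)^m=\frac{m-3}{m-1},
\]
which is impossible by comparing denominators in lowest terms. By compactness, $\max\{d_p(j),d_p(j+1)\}\gtrsim1$. \qed

\section{The Randomized Ramp}\label{app:rand}

\subsection{Setup and Notation}

Fix an order on $\HH$ and let $M=|\HH|$. The case $M=1$ is trivial, so assume $M\ge2$. The \emph{type} of an example is its vector of losses, an element of $\mathcal T=\{0,1\}^{\HH}$. Let $r=|\mathcal T|$, let $p_a$ be the probability of type $a$, and let $e_a$ be the corresponding unit vector in $\Z^{\mathcal T}$.

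Let $\Omega$ be the set of type-count vectors of $N$ examples. A \emph{rule} assigns to each $c\in\Omega$ output probabilities $(F_h(c))_{h\in\HH}$. Every rule is permutation-invariant.

Except when we apply the results to CV, $1\le m\le N$ are now arbitrary integers, and $\kappa=N/m$. Let $Z_1,\dots,Z_N$ be independent types with count vector $C$. Let $R$ be the count vector of $Z_{m+1},\dots,Z_N$. With $\psi_a(Z)=\one\{Z=a\}-p_a$, define a seminorm on functions $v:\Omega\to\mathbb R$ by
\[
\|v\|_m^2=\sum_{a\in\mathcal T}\E\Big[\E[\psi_a(Z_1)v(C)\mid R]^2\Big].
\]
Conditioning on $Z_{m+1},\dots,Z_N$ gives the same quantity, so $\|v\|_m$ is nonincreasing in $m$. By exchangeability we may replace $\psi_a(Z_1)$ by $\frac1m\sum_{i\le m}\psi_a(Z_i)$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:trivial}
\|v\|_m^2\le\E[v(C)^2]/m .
\end{equation}

For an ordered pair $\pi=(h,h')$ of distinct hypotheses, let $u$ count the examples on which only $h$ errs, and $u'$ those on which only $h'$ errs. Put
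\[
G_\pi=u-u',\qquad D_\pi=u+u',\qquad q_\pi=\PP(h(x)\ne h'(x)).
\]
A step $e_a-e_b$ changes $G_\pi$ by at least as much as $D_\pi$ in absolute value. We will use the following consequence.
\begin{itemize}
\item[($*$)] If $g$ is $\frac12$-Lipschitz, then $G_\pi-g(D_\pi)$ is monotone along each line of direction $e_a-e_b$. It moves by at least $\frac12$ per step if $a$ and $b$ contribute differently to $G_\pi$.
\end{itemize}

Let $h^*(c)$ be the first empirical minimizer. A family of \emph{weights} consists of functions $w_\pi=w_\pi(G_\pi,D_\pi)\in[0,1]$ with $w_{(h^*,h')}=1$ for all $h'\ne h^*$. It defines the rule
\begin{equation}\label{eq:rho}
w_h=\min_{h'\ne h}w_{(h,h')},\qquad\rho_h=\frac{w_h}{\sum_{h'}w_{h'}} .
\end{equation}
The denominator lies in $[1,M]$, so
\begin{equation}\label{eq:lip}
|\rho_h(c)-\rho_h(c')|\lesssim\sum_\pi|w_\pi(c)-w_\pi(c')|.
\end{equation}
The \emph{hard weight} of $(h,h')$ is $1$ if $G_\pi<0$, or if $G_\pi=0$ and $h$ precedes $h'$, and is $0$ otherwise. Hard weights give the exact ERM $h^*$.

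\subsection{Technical Lemmas}

\begin{lemma}[Reduction to the Seminorm]\label{lem:reduce}
If a $\sqrt n$-ERM follows the rule $F$ on samples of size $N=n-m$, then its CV error under $\D$ satisfies
\[
\E\big[(\CV-L(\A(S^n)))^2\big]\lesssim\frac1n+\sum_h\|F_h\|_m^2 .
\]
\end{lemma}
\begin{proof}
On a sample of size $N$ or $n$, the excess risk is at most $2/\sqrt n$ plus twice the largest deviation between empirical and true risk in $\HH$. Its second moment is $O(1/n)$. So, at a cost $O(1/n)$ and a constant factor, we may replace the target by $\frac1k\sum_iL(\A(S_{-i}))$.

Let $g_i=\widehat L_i-L(\A(S_{-i}))$. Then $\E g_i^2\le1/(4m)$, and it remains to bound $\E g_1g_2$ from above. Let $W_i$ be the count vector of fold $i$, and $R$ that of folds $3,\dots,k$. Let $\xi_i(h)$ be the centered error rate of $h$ on fold $i$. Independence of the runs gives
\[
\E[g_1g_2\mid S^n]=\sum_{h,h'}\xi_1(h)F_h(R+W_2)\,\xi_2(h')F_{h'}(R+W_1).
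\]
Hence $\E[g_1g_2\mid R]=\sum_{h,h'}A_{hh'}A_{h'h}\le\sum_{h,h'}A_{hh'}^2$, where
\[
A_{hh'}=\E[\xi_1(h)F_{h'}(R+W_1)\mid R]=\sum_{a:\,a_h=1}\E[\psi_a(Z_1)F_{h'}(C)\mid R].
\]
Cauchy--Schwarz finishes the proof.
\end{proof}

If $\kappa<100$, then \eqref{eq:trivial} gives $\|F_h\|_m^2\lesssim1/N$ for every rule. We assume $\kappa\ge100$ from now on.

\begin{lemma}[Anticoncentration]\label{lem:anti}
Suppose that $B\subseteq\Z^{\mathcal T}$ meets each line of direction $e_a-e_b$ in at most $\omega$ points. If $C_j$ counts $j\ge0$ independent types, then for every $c\in\Z^{\mathcal T}$,
\[
\PP(c+C_j\in B)\le\omega\big((j+1)\min\{p_a,p_b\}\big)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Generate each type, with probability $\theta=2\min\{p_a,p_b\}$, by a fair coin between $a$ and $b$. Condition on everything except the outcomes of these $J\sim\Bin(j,\theta)$ coins. The vector then lies on a fixed line, and each position has probability at most $(J+1)^{-1/2}$. Now use Jensen's inequality and $\E(J+1)^{-1}\le((j+1)\theta)^{-1}$.
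\end{proof}

\begin{lemma}[Cost of a Decision Boundary]\label{lem:wall}
Let $g:[0,N]\to[0,\sqrt N]$ be $\frac12$-Lipschitz, let $1\le\omega\le\sqrt N+10$, and let $B=\{c\in\Omega:|G_\pi-g(D_\pi)|\le\omega\}$. Then
\[
q_\pi^2\,\E\big[\PP(C\in B\mid R)^2\big]\lesssim\frac1N+\min\Big\{\frac\omega{\sqrt N},\frac{\omega^2q_\pi}{\sqrt{mN}}\Big\}.
\]
\end{lemma}
\begin{proof}
An example contributes $1$, $-1$ or $0$ to $G_\pi$. If $1$ or $-1$ has probability above $0.9$, then $|\E G_\pi|\ge0.8N$, while $|G_\pi|\le N/2$ on $B$. Chebyshev's inequality gives $\PP(C\in B)\lesssim1/N$.

Otherwise two of the three values have probability at least $q_\pi/20$. So there are types $a,b$ with different contributions and $p_a,p_b\gtrsim q_\pi$. By ($*$) and Lemma~\ref{lem:anti},
\[
\PP(C\in B)\lesssim\omega/\sqrt{Nq_\pi},\qquad\PP(C\in B\mid R)\lesssim\min\{1,\omega/\sqrt{mq_\pi}\}.
\]
Multiply these bounds.
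\end{proof}

Let $\mathrm{osc}_\pi(c)$ be the oscillation of $w_\pi$ over the vectors obtained from $c$ by changing at most one example.

\begin{lemma}[Pairwise Bound]\label{lem:pair}
The rule \eqref{eq:rho} satisfies $\|\rho_h\|_m^2\lesssim\sum_\pi q_\pi^2\,\E\big[\E[\mathrm{osc}_\pi(C)\mid R]^2\big]$.
\end{lemma}
\begin{proof}
Form $C'$ and $C''$ by replacing $Z_1$ with independent copies $Z_1'$ and $Z_1''$. Since $\E[\psi_a(Z_1)\rho_h(C')\mid R]=0$, \eqref{eq:lip} gives
\[
|\E[\psi_a(Z_1)\rho_h(C)\mid R]|\lesssim\sum_\pi\E\big[|w_\pi(C)-w_\pi(C')|\bigm|R\big].
\]
The difference is at most $\mathrm{osc}_\pi(C'')$. It vanishes unless the pair disagrees on $Z_1$ or $Z_1'$. That event has probability at most $2q_\pi$ and is independent of $(C'',R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}

Hard weights have $\mathrm{osc}_\pi\le\one\{|G_\pi|\le2\}$. By Lemmas~\ref{lem:reduce}, \ref{lem:wall} and \ref{lem:pair}, the exact ERM $h^*$ has
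\begin{equation}\label{eq:erm}
\RR_k\lesssim1/\sqrt{mn}=\sqrt k/n .
\end{equation}
This settles $\tau<1$. For $\tau\ge1$, use at every sample size $N$ the weights
\[
w_\pi=\min\{1,(1-G_\pi/\lambda)_+\},\qquad\lambda=\min\{\tau,\sqrt N\}.
\]
The output has at most $\lambda$ excess mistakes, and $\mathrm{osc}_\pi\lesssim\lambda^{-1}\one\{|G_\pi|\le\lambda+2\}$. Lemmas~\ref{lem:wall} and \ref{lem:pair} give
\[
\|\rho_h\|_m^2\lesssim\frac1N+\min\Big\{\frac1{\lambda\sqrt N},\frac1{\sqrt{mN}}\Big\}\lesssim\Psi(n,k,\tau).
\]
Apply Lemma~\ref{lem:reduce}. \qed

\section{The Noise-Shaped Ramp}\label{app:det}

\subsection{Setup and Definitions}

We keep the notation of Appendix~\ref{app:rand} and prove the following.

\begin{proposition}\label{prop:det}
Let $\kappa=N/m\ge100$ and $\tau\ge1$. There is a deterministic rule $F$ with at most $\min\{\tau,\sqrt N\}$ excess mistakes such that, for every distribution and every $h$,
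\[
\|F_h\|_m^2\lesssim\varepsilon:=\frac1N+\frac1{\tau\sqrt N}+\frac1{m^{3/2}\sqrt N}.
\]
\end{proposition}

We first define a randomized rule. For a pair $\pi$, whose subscript we often drop, put
\[
s=\max\{1,\sqrt{D/\kappa}\},\qquad\lambda=\min\{\tau,\,s\sqrt\kappa,\,s^3\},\qquad z=\lambda-G.
\]
Then $1\le\lambda\le\min\{\tau,\sqrt N\}$. For $D\ge\kappa$ we have $\lambda\le\sqrt D$ and $|\lambda'(D)|\le3\lambda/(2D)$ almost everywhere, so $\lambda$ is $\frac12$-Lipschitz. If $D<\kappa$, let $w_\pi$ be the hard weight. If $D\ge\kappa$, let
\begin{equation}\label{eq:weight}
w_\pi=\begin{cases}0,&z<0,\\[2pt]
\min\big\{1,\ z/\lambda+s^{-1}(1+z/s)^{1/3}\big\},&z\ge0.\end{cases}
\end{equation}
This equals $1$ when $G\le0$, so these are valid weights. Let $\rho$ be the resulting rule \eqref{eq:rho}. Every $h$ with $\rho_h>0$ has at most $\min\{\tau,\sqrt N\}$ excess mistakes. Finally, define the envelope
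\[
\eta_\pi=\one\{D\ge\kappa,\ |G|\le\lambda+10\}\Big(\lambda^{-1}+s^{-2}(1+|z|/s)^{-2/3}\Big).
\]

\subsection*{Proof Sketch}
The scale $s$ is the typical change in $G$ when a fold is removed. The weight \eqref{eq:weight} jumps from $0$ to $1/s$, so we never have to imitate a density of less than one point per window of width $s$. Its cube-root growth makes both the squared slope and the squared rounding error summable. We first bound $\|\rho_h\|_m$. We then round $\rho$ along lines of $\Omega$ so that the error is a sum of differences, which the seminorm suppresses.

\subsection{Technical Lemmas}

\begin{lemma}[Envelope Bound]\label{lem:env}
For each pair, $\E[(D_\pi/N)^2\eta_\pi^2]\lesssim\varepsilon$.
\end{lemma}
\begin{proof}
Given $D\ge\kappa$, the variable $(D+G)/2$ is binomial with $D$ trials. Whatever its parameter, each value in $[D/4,3D/4]$ has probability $\lesssim D^{-1/2}$. This range covers the support of $\eta$, because $\lambda+10\le D/2$. Also $\sum_G\eta^2\lesssim\lambda^{-1}+s^{-3}\lesssim\lambda^{-1}$. The expectation is therefore at most a constant times
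\[
\max_{\kappa\le D\le N}\frac{D^{3/2}}{N^2\lambda}
=\max_{\kappa\le D\le N}\frac{\max\{D^{3/2}/\tau,\ D,\ \kappa^{3/2}\}}{N^2}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of the Ramp]\label{lem:ramp}
For every $h$, $\|\rho_h\|_m^2\lesssim\varepsilon$.
\end{lemma}
\begin{proof}
View $w_\pi$ as a function of real $(G,D)$. It is continuous on $\{D\ge\kappa,\ z\ge0\}$, and on each smooth piece of that set
\begin{equation}\label{eq:grad}
|\nabla w_\pi|\lesssim\lambda^{-1}+s^{-2}(1+z/s)^{-2/3}.
\end{equation}
To see this, it suffices to consider points with $w_\pi<1$, where $0<G\le\lambda$. The term $z/\lambda=1-G/\lambda$ has gradient $O(1/\lambda)$. The term $f=s^{-1}(1+z/s)^{1/3}\le1$ has $\partial_zf=\frac13s^{-2}(1+z/s)^{-2/3}$ and $|\partial_sf|\,s'(D)\le f/D\le1/\lambda$. The right side of \eqref{eq:grad} changes by a bounded factor when $(G,D)$ moves a bounded distance within the set.

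We claim that
\begin{equation}\label{eq:osc}
\mathrm{osc}_\pi\lesssim\eta_\pi+s^{-1}\one\{|z|\le10\}.
\end{equation}
Changing one example keeps $(G,D)$ in the box $[G-2,G+2]\times[D-1,D+1]$. If $D<\kappa+1$, then $s,\lambda\le2$ on the box, and the oscillation vanishes unless $|z|\le10$. Now let $D\ge\kappa+1$. If $z$ vanishes somewhere in the box, then $|z|\le5$ and $w_\pi\lesssim1/\lambda+1/s$ throughout it. If $z<0$ throughout, or $G<0$ throughout, then $w_\pi$ is constant on it. In the remaining case \eqref{eq:grad} applies. This proves \eqref{eq:osc}.

Apply Lemma~\ref{lem:pair}. By Chebyshev's inequality, the event $D<Nq_\pi/2$ contributes $\lesssim q_\pi^2/(Nq_\pi)\le1/N$. Outside this event, $q_\pi\le2D/N$ and $s^{-2}\le\min\{1,2/(mq_\pi)\}$. So the first term of \eqref{eq:osc} contributes $O(\varepsilon)$, by Jensen's inequality and Lemma~\ref{lem:env}. By Lemma~\ref{lem:wall} with $g=\lambda$, the second contributes at most a constant times
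\[
\min\Big\{1,\frac1{mq_\pi}\Big\}\Big(\frac1N+\frac{q_\pi}{\sqrt{mN}}\Big)\le\varepsilon.\qedhere
\]
\end{proof}

\begin{lemma}[Differences Are Suppressed]\label{lem:bessel}
Let $a\ne b$ be types with $q:=p_a>0$, $p_b\gtrsim q$ and $1-p_b\lesssim q$. Put $\sigma=\sqrt{mq}$ and $\Delta v(c)=v(c+e_a-e_b)-v(c)$. Let $v:\Z^{\mathcal T}\to\mathbb R$ vanish outside $\{c\in\Omega:c_b\ge N/r\}$. For $0\le i\le3$,
\[
\|\Delta^iv\|_m^2\lesssim q^2\sigma^{-2i-2}\,\E[v(C)^2].
\]
If moreover $|v|\lesssim\sigma^i$ and the support of $v$ meets each line of direction $e_a-e_b$ in $O(1)$ points, then $\|\Delta^iv\|_m^2\lesssim m^{-3/2}N^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\varphi(Z)=\one\{Z=a\}/p_a-\one\{Z=b\}/p_b$. Then $\E\varphi=0$ and $\E\varphi^2\lesssim1/q$. Draw $i$ further independent types $Y_1,\dots,Y_i$, and set $V=v(C+\sum_le_{Y_l}-ie_b)$. Then
\[
\Delta^iv(C)=\E[\varphi(Y_1)\cdots\varphi(Y_i)V\mid Z_1,\dots,Z_N].
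\]
Let $m'=\lceil m/2\rceil$, and let $\bar V$ be the average of $V$ over $Z_{m'+1},\dots,Z_m$. Given $R$, it is a symmetric function of the $m'+i$ variables $Z_1,\dots,Z_{m'},Y_1,\dots,Y_i$.

Fix a type $t$. For each $(i+1)$-subset of these variables, form one product of $\psi_t$ and $i$ copies of $\varphi$, with one factor per variable. Given $R$, these products are orthogonal and have the same inner product with $\bar V$. Bessel's inequality gives
\[
\E[\psi_t(Z_1)\Delta^iv(C)\mid R]^2\le\binom{m'+i}{i+1}^{-1}\E[\psi_t^2]\,(\E\varphi^2)^i\,\E[\bar V^2\mid R].
\]
Since $\sum_t\E\psi_t^2\le2(1-p_b)\lesssim q$, we obtain $\|\Delta^iv\|_m^2\lesssim q^2\sigma^{-2i-2}\E\bar V^2$.

By Cauchy--Schwarz, $\E\bar V^2\le\beta\,\E V^2$, where $\beta=\sup_c\PP(v(c+C_{m-m'})\ne0)\le1$. On the support of $v$,
\[
\PP(C_{N+i}=c+ie_b)=\PP(C=c)\,p_b^i\prod_{l=1}^i\frac{N+l}{c_b+l}\le r^i\,\PP(C=c).
\]
Hence $\E V^2\lesssim\E v(C)^2$, which proves the first claim. For the second, Lemma~\ref{lem:anti} gives $\beta\lesssim1/\sigma$ and $\E v(C)^2\lesssim\sigma^{2i}(Nq)^{-1/2}$. The resulting bound is $q^2\sigma^{-3}(Nq)^{-1/2}=m^{-3/2}N^{-1/2}$.
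\end{proof}

In the next lemma, $\Delta v(t)=v(t+1)-v(t)$, and sets are identified with their indicators.

\begin{lemma}[Simultaneous Rounding]\label{lem:round}
Let $I\subset\Z$ be a finite interval. Let $\gamma_1,\dots,\gamma_\ell:I\to(0,\frac1{6M}]$ satisfy $\ell\le6M^2$ and $\sum_l\gamma_l\le1-1/M$. There are disjoint finite sets $X_1,\dots,X_\ell\subset\Z$ with the following property.

Let $(\gamma,X)=(\gamma_l,X_l)$, let $\sigma\ge1$, and let $J\subseteq I$ be an interval on which $\gamma\ge1/\sigma$. Then
\[
\one_J(X-\gamma)=\sum_{i=0}^3\Delta^iv_i\quad\text{on }\Z,
\]
where each $v_i$ is supported in $J$ and $|v_i|\lesssim\sigma^i$. At distance more than $6$ from the ends of $J$,
\[
|v_i|\lesssim\sigma^{i+1}\big(\dot\gamma+\sigma^{-3}+\sigma^{-4}\gamma^{-2}\big),\qquad
\dot\gamma(t):=\max_{|t'-t|\le2}|\gamma(t')-\gamma(t)|.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Nominal sites.}
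For $\gamma=\gamma_l$, let $\Phi(t)=\sum_{t'\in I,\,t'<t}\gamma(t')$. Let $X^0=\Delta\lfloor\Phi\rfloor$, the indicator of the \emph{nominal sites} $t_1<t_2<\cdots$. An interval $V$ contains at most $1+\sum_{V\cap I}\gamma$ of them. At a nominal site put $\theta(t)=\{\Phi(t+1)\}/\gamma(t)\in[0,1)$, where braces denote the fractional part. Put $\theta=0$ elsewhere.

\smallskip\noindent\textbf{Step 2: Placement.}
Let $B_0=0$ and $B_l=2M(2B_{l-1}+\ell+2)$. All of these are $O(1)$. Treat $l=1,\dots,\ell$ in order, and for each $l$ move the sites $t_j$ in order to unoccupied positions $t_j+d_j$. Choose $d_j\in[-B_l,-1]$ if $\sum_{i<j}(d_i+\theta(t_i))\ge0$, and $d_j\in[1,B_l]$ otherwise. These partial sums then stay within $B_l+1$ of zero.

An unoccupied position always exists. Among the $B_l$ candidates, earlier sets occupy at most $(1-1/M)(B_l+2B_{l-1})+\ell$ positions, and the current set at most $3B_l/(6M)+1$. The total is less than $B_l$. Let $X_l$ be the set of chosen positions.

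Define
\[
H(t)=\sum_j\big(\one\{t>t_j\}-\one\{t>t_j+d_j\}\big),\qquad U(t)=\sum_{t'<t}(H+\theta)(t').
\]
The $j$th summand of $H$ is supported within $B_l$ of $t_j$ and has total $d_j$. So $H$ is bounded, and $U(t)$ is within $O(1)$ of one of the partial sums above. Thus
\[
\Delta H=X^0-X,\qquad\Delta U=H+\theta,\qquad|H|+|U|\lesssim1.
\]

\smallskip\noindent\textbf{Step 3: An identity for the error.}
Let $\beta_1(y)=\{y\}-\frac12$. Let $\beta_2,\beta_3$ be its successive periodic antiderivatives of mean zero. The functions $P_i=\beta_i\circ\Phi$ are bounded. Considering the interval $[\Phi(t),\Phi(t+1)]$ gives, on $I$,
\[
\Delta P_1=\gamma-X^0,\qquad\Delta P_2=\gamma\,(P_1+\gamma/2-\theta),\qquad\Delta P_3=\gamma P_2+O(\gamma^2).
\]
Consequently the bounded function $Q=H+P_1+\gamma/2$ satisfies
\[
Q=\Delta U+\frac{\Delta P_2}\gamma,\qquad X-\gamma=-\Delta Q+\frac{\Delta\gamma}2,
\]
where the second identity holds except at the right end of $I$.

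\smallskip\noindent\textbf{Step 4: Summation by parts.}
Write $g^-(t)=g(t-1)$, so that $g\Delta f=\Delta(g^-f)-(g-g^-)f$. Let $\chi$ be the indicator of $J$ with three points removed at each end, which may leave it empty. Put $g_1=\chi^-/\gamma$ and $g_2=g_1^-/\gamma$, extended by zero. Three applications of the product rule give the required decomposition with
\begin{align*}
v_0&=(\one_J-\chi)(X-\gamma)+\tfrac12\chi\Delta\gamma+(\chi-\chi^-)Q,\\
v_1&=(\chi^--\chi^{--})U+(g_1-g_1^-)P_2,\\
v_2&=(g_2-g_2^-)P_3-\chi^{--}U+O(\gamma g_1^-),\\
v_3&=-g_2^-P_3 .
\end{align*}
These are supported in $J$. Since $g_1\le\sigma$ and $g_2\le\sigma^2$, we have $|v_i|\lesssim\sigma^i$. Away from the ends, all the shifts of $\chi$ that occur equal $1$, and
\[
|g_1-g_1^-|\le\sigma^2\dot\gamma,\quad|g_2-g_2^-|\le\sigma^3\dot\gamma,\quad
\gamma g_1^-\le1+\sigma\dot\gamma,\quad g_2^-\le\gamma^{-2}+2\sigma^3\dot\gamma .
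\]
This gives the remaining bounds.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
\textbf{Step 1: The rule.}
Sort the types by decreasing count, breaking ties by a fixed order. Let $\Omega^{ab}$ be the set of vectors for which $b$ comes first and $a$ second. These sets partition $\Omega$. Each is defined by linear inequalities, so it meets any line in an interval.

Intersect $\Omega^{ab}$ with a line of direction $e_a-e_b$. Cut the result into maximal \emph{segments} on which, for every pair, the sign of $G$ and the truth of $D\ge\kappa$ and of $z\ge0$ are constant. By ($*$), there are $O(1)$ segments per line.

Call a pair \emph{active} if $D\ge\kappa$ and $0\le G\le\lambda$. On a segment, the minimizer $h^*$, the support of $\rho$ and the set of active pairs are constant. Each inactive pair has constant weight $0$ or $1$ there.

On a segment $I$, take $6M$ copies of the function $\rho_h/(6M)$ for each $h\ne h^*$ in the support of $\rho$. Their sum is $1-\rho_{h^*}\le1-1/M$, so Lemma~\ref{lem:round} applies. At $c\in I$, output $h$ if $c$ lies in one of the sets obtained for $h$ on this segment, and output $h^*$ otherwise.

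This rule $F$ is deterministic and does not depend on the distribution. Its output lies in the support of $\rho$, so it has the required slack. By Lemma~\ref{lem:ramp}, it remains to show that $\nu_h=F_h-\rho_h$ satisfies $\|\nu_h\|_m^2\lesssim\varepsilon$.

\smallskip\noindent\textbf{Step 2: Typical count vectors.}
Let
\[
\Gamma=\Big\{c\in\Omega:\ |c_t-Np_t|\le\frac{Np_t+\kappa}{8r}\ \text{ for all }t\in\mathcal T\Big\}.
\]
Chebyshev's inequality gives $\PP(C\notin\Gamma)\lesssim1/\kappa$. By \eqref{eq:trivial}, $\|\nu_h\one_{\Omega\setminus\Gamma}\|_m^2\lesssim1/N$. So it suffices to bound $\nu_h\one_{\Gamma\cap\Omega^{ab}}$ for fixed $a,b$.

If some $h\ne h^*$ has $\rho_h>0$, then $(h,h^*)$ is active. We may therefore restrict attention to points $c\in\Gamma\cap\Omega^{ab}$ with an active pair, and assume that such points exist.

An active pair has $u,u'\ge D/4$, so two distinct types have count at least $D/(4r)$. Hence $c_a\ge D/(4r)\ge\kappa/(4r)$, and $|c_t-Np_t|\le Np_t/8+c_a/2$ for all $t$. It follows that $c_a\le3Np_t$ for $t\in\{a,b\}$, and that $Np_t\le2c_a$ for $t\ne b$. With $q=p_a$ and $\sigma=\sqrt{mq}$, we conclude that
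\begin{equation}\label{eq:scales}
c_a\asymp Nq,\qquad p_b\gtrsim q,\qquad1-p_b\lesssim q,\qquad1\le s_\pi\lesssim\sigma\ \text{ for each active }\pi .
\end{equation}
Also $c_b\ge N/r$. Thus Lemma~\ref{lem:bessel} is available.

\smallskip\noindent\textbf{Step 3: Pointwise bounds.}
Put
\[
\zeta=\sum_\pi\frac{D_\pi}{Nq}\,\eta_\pi .
\]
Lemma~\ref{lem:env} gives $q^2\E\zeta^2\lesssim\varepsilon$. For an active pair, $D_\pi/(Nq)=s_\pi^2/\sigma^2$, so $s_\pi^2\eta_\pi\le\sigma^2\zeta$.

Let $I$ be a segment with an active pair, and let $J=I\cap\Gamma$, which is an interval. Let $\gamma=\rho_h/(6M)$ be one of the functions rounded on $I$. At each point, $w_h=w_\pi$ for some active $\pi$. By \eqref{eq:weight} and $\lambda\le s^3$, this pair satisfies
\[
w_\pi\ge1/s_\pi,\qquad1\le s_\pi^3\eta_\pi,\qquad w_\pi^{-2}\le s_\pi^4\eta_\pi .
\]
Together with \eqref{eq:scales}, this shows that on $J$
\begin{equation}\label{eq:pointwise}
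\gamma\gtrsim1/\sigma,\qquad\sigma^{-3}\lesssim\zeta,\qquad\sigma^{-4}\gamma^{-2}\lesssim\zeta .
\end{equation}

If a weight $w_\pi$ varies on $I$, then $\pi$ is active and disagrees on type $a$ or type $b$. In that case $D_\pi\ge c_a\gtrsim Nq$ on $J$. The weight has no jump within $I$, so \eqref{eq:grad} and \eqref{eq:lip} give $\dot\gamma\lesssim\zeta$ away from the ends of $J$.

\smallskip\noindent\textbf{Step 4: Conclusion.}
Apply the decomposition of Lemma~\ref{lem:round} on each $J$, with a suitable constant multiple of $\sigma$. Sum over the rounded functions and over the disjoint segments, using $\nu_{h^*}=-\sum_{h\ne h^*}\nu_h$ on each segment. By \eqref{eq:pointwise} and $\dot\gamma\lesssim\zeta$, for every $h$ we obtain
\[
\nu_h\one_{\Gamma\cap\Omega^{ab}}=\sum_{i=0}^3\Delta^i(v_i+v_i'),\qquad|v_i|\lesssim\sigma^{i+1}\zeta,\qquad|v_i'|\lesssim\sigma^i .
\]
All the functions $v_i,v_i'$ are supported in $\Omega^{ab}$. The functions $v_i'$ collect the values near the ends of the intervals $J$, so their supports have $O(1)$ points per line. Lemma~\ref{lem:bessel} gives
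\[
\|\Delta^iv_i\|_m^2\lesssim q^2\E\zeta^2\lesssim\varepsilon,\qquad\|\Delta^iv_i'\|_m^2\lesssim m^{-3/2}N^{-1/2}\le\varepsilon .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
If $\tau<\sqrt m$ or $k\le100$, use the exact ERM $h^*$ and \eqref{eq:erm}. Otherwise $\kappa=k-1\ge100$. Use the rule of Proposition~\ref{prop:det} at size $N$, and any deterministic rule with slack at most $\min\{\tau,\sqrt n\}$ at the other sizes. Lemma~\ref{lem:reduce} gives
\[
\RR_k(\A)\lesssim\varepsilon\lesssim\Psi(n,k,\tau)+k^{3/2}/n^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
At every sample size $N$, use the rule of Proposition~\ref{prop:det} with $\tau=\sqrt N$ and with $m_*=\lceil N^{1/3}\rceil$ in place of $m$. For the finitely many $N$ with $N/m_*<100$, use $h^*$. The expected excess risk is $O(N^{-1/2})$, as in the proof of Lemma~\ref{lem:reduce}.

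If $k\le n^{2/3}$, the actual fold size satisfies $m\ge m_*$. Monotonicity of the seminorm gives $\|F_h\|_m^2\le\|F_h\|_{m_*}^2\lesssim1/N$, and Lemma~\ref{lem:reduce} gives $\RR_k(\A)\lesssim1/n$. The converse is Theorem~\ref{thm:lower}(C).
\end{proof}

\end{document}
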